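# The Matrix-Vector Complexity of Clipped Compressed Sensing with Geometric Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized memory approximate message passing (GMAMP) replaces matrix inversion by matrix-vector products, but the number of products grows with the condition number $\kappa$. We determine the least possible number for the model on which GMAMP was tested: a real Bernoulli–Gaussian signal, Haar singular vectors, geometric singular values and clipped noisy outputs. The dimension tends to infinity first, and then $\kappa$.

Let $\delta$ be the measurement rate, $\alpha$ the rate that noiseless Bayes-optimal AMP needs for a target mean square error $D$, and $\theta=\alpha/\delta$. Suppose that the signal density is at most $0.1$, $D\le0.6$, the unclipped fraction exceeds $\theta$, and $\mathrm{SNR}\ge\kappa^{2\theta}$. Then the minimum number of products, over all adaptive algorithms with unlimited computation, is
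$$\big(2e^{-\gamma_{\rm E}}+o(1)\big)\,\kappa^{\theta},$$
where $\gamma_{\rm E}$ is Euler's constant. A GMAMP with Legendre filters attains it. For small $D$, memoryless orthogonal AMP with polynomial filters and the Bayes denoiser costs more by a factor of order at least $\sqrt{\ln\kappa}$. If the unclipped fraction is below $\theta$, no bounded number of products suffices once $\kappa$ is large.

Part I states the bounds and the algorithm. Part II, the supplementary information (SI), contains the proofs.

### Notations

Bold letters are vectors and matrices. $G$ is a standard Gaussian variable and $\mathbf g$ a standard Gaussian vector. We write $L=\ln\kappa$ and $H_n=\sum_{i=1}^n1/i$. The symbols $o_P$ and $O_P$, and the phrase "with high probability", refer to $N\to\infty$. Plain $o$ and $O$ refer to $N\to\infty$ in SI section 3 and to $\kappa\to\infty$ elsewhere. LE and NLE stand for linear and non-linear estimator.

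# Part I. Main text

## 1 Introduction

Approximate message passing (AMP) [1] and generalized AMP [2] recover a signal from IID Gaussian measurements with two matrix-vector products per iteration. Orthogonal/vector AMP [3–5] and generalized vector AMP (GVAMP) [6] allow a general spectrum, at the price of a matrix inverse. Memory AMP [7] removes the inverse for linear models, and the GMAMP of Tian, Liu and Chen [8] removes it for generalized linear models (GLM). Other inverse-free methods appear in [9, 10].

The total cost of such a method is governed by its number of products. In the clipped compressed sensing experiment of [8], the singular values form a geometric sequence, and convergence takes about 25, 45 and 60 iterations for $\kappa=10$, 30 and 50. A recent numerical study [11] finds that the best memory AMP variant changes with $\kappa$. We ask how far any algorithm can reduce this dependence.

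Existing lower bounds do not answer the question.

- For IID Gaussian matrices, AMP is optimal among first-order methods with Lipschitz updates [12, 13]. A related result covers spiked matrices with invariant noise [14]. For invariant GLMs, [15] discusses the conjectured optimality of the GVAMP fixed point, which does not determine a product count.
- Solving a worst-case linear system takes $\Theta(\kappa\log(1/\varepsilon))$ products [17]. This does not apply to a prescribed ensemble with a signal prior.

In this paper, we first bound the error of every adaptive algorithm through the Christoffel function of the spectrum (Theorem 1). For geometric singular values, the bound says that $T\ll\kappa$ products are worth at most about $M\ln T/\ln\kappa$ noiseless measurements. We then construct a GMAMP that matches the bound, including its leading constant, under the conditions in the abstract (Theorem 3). Thus clipping costs nothing to first order when the unclipped fraction exceeds $\theta$. Below that fraction it blocks every bounded number of products (Theorem 2).

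| Result | Matrices | Algorithms covered | Conclusion |
|---|---|---|---|
| [12, 13] | IID Gaussian | Lipschitz first-order | AMP is optimal |
| [17] | Worst case | All adaptive | $\Theta(\kappa\log(1/\varepsilon))$ products for a linear system |
| Theorem 3 | Haar, geometric spectrum | All adaptive | $(2e^{-\gamma_{\rm E}}+o(1))\kappa^\theta$ products for clipped sensing |

*Table 1: Comparison of optimality results.*

Several ingredients come from earlier work. Haar conditioning and the orthogonality principle are from [3–5, 8]. Merging past messages into a sufficient statistic is from [21, 22]. Reductions of adaptive queries to block Krylov spaces appear in [16, 17]. Orthogonal polynomials give average-case optimal linear iterations [18], with Jacobi polynomials for power-law spectra [19]. Ma, Xu and Maleki [20] showed, for unstructured signals, that the non-saturated fraction of outputs determines the best recovery threshold over spectra.

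## 2 Preliminaries

### 2.1 Problem Model

We consider the real GLM
$$\mathbf y=Q(\mathbf z)+\mathbf w,\qquad \mathbf z=\mathbf A\mathbf x,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).$$
Here $\mathbf A$ is $M\times N$, $Q$ acts entrywise, and the entries of $\mathbf x$ are IID copies of $X$. The objects $\mathbf A,\mathbf x,\mathbf w$ are independent.

**Definition 1.** A *$T$-product algorithm* receives $\mathbf y$ and independent randomness. It adaptively requests at most $T$ products $\mathbf A\mathbf v$ or $\mathbf A^{\rm T}\mathbf v$ and outputs $\hat{\mathbf x}$. It knows all distributions and singular values, but has no other access to $\mathbf A$. Its rules are arbitrary measurable maps that may depend on $N$.

**Definition 2.** For $D\in(0,1)$, let $T^*$ be the least $T$ for which some $T$-product algorithm has $\limsup_N\frac1N{\rm E}\|\hat{\mathbf x}-\mathbf x\|^2\le D$. If there is none, $T^*=\infty$.

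### 2.2 Assumptions

**A1 (assumed throughout).**

- ${\rm E}X=0$, ${\rm E}X^2=1$ and ${\rm E}X^4<\infty$.
- $Q$ is Lipschitz, and $\sigma>0$ does not depend on $N$.
- $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^{\rm T}$ has independent Haar orthogonal factors and deterministic singular values in $[0,1]$.
- $M\le N$ and $M/N\to\delta\in(0,1]$.
- The eigenvalue distribution of $\mathbf A\mathbf A^{\rm T}$ converges to a law $\nu_z$ with infinite support and mean $\lambda_1$.

The limiting law $\nu_x$ of $\mathbf A^{\rm T}\mathbf A$ is then $\delta\nu_z$ plus an atom of mass $1-\delta$ at zero.

**A2 (geometric spectrum).** $\Sigma_{ii}=\kappa^{-(i-1)/M}$. This is the spectrum of [8] up to scaling. It gives
$$d\nu_z=\frac{d\lambda}{2L\lambda}\ \text{ on }[\kappa^{-2},1],\qquad\lambda_1=\frac{1-\kappa^{-2}}{2L}.$$

**A3 (clipping).** $Q$ clips its input to $[-\mathfrak c\sqrt{\lambda_1},\mathfrak c\sqrt{\lambda_1}]$, where $0<\mathfrak c<\infty$. The unclipped fraction is $d={\rm P}(|G|<\mathfrak c)$, and $\mathrm{SNR}=\lambda_1/\sigma^2$.

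When $\kappa\to\infty$, the prior and $\delta,\mathfrak c,D$ stay fixed.

### 2.3 Overview of the Orthogonal NLE

Let $\zeta\sim\mathcal N(0,1/\gamma)$ be independent of $X$. Let $\hat\phi_\gamma(X+\zeta)$ be the posterior mean of $X$, and $m(\gamma)$ its mean square error (MSE). The function $m$ is continuous and decreases strictly from $1$ to $0$ [24]. Define
$$F(\gamma)=\frac1{m(\gamma)}-\gamma,\qquad J(\gamma)=\gamma m(\gamma),\qquad \phi_\gamma(u)=\frac{\hat\phi_\gamma(u)/m(\gamma)-\gamma u}{F(\gamma)}.$$
Let $\gamma_D$ solve $m(\gamma_D)=D$, and put
$$\alpha=\max_{0\le\gamma\le\gamma_D}J(\gamma),\qquad\theta=\alpha/\delta. \tag{1}$$
Noiseless Bayes-optimal AMP at rate $a$ has state evolution $\gamma\leftarrow a/m(\gamma)$ [23]. Started from zero, it exceeds $\gamma_D$ exactly when $a>\alpha$.

The following identities are known; see [3, 21].

**Lemma 1.** Let $f_\gamma=\phi_\gamma(X+\zeta)-X$. Then $F\ge1$, ${\rm E}f_\gamma\zeta=0$ and ${\rm E}f_\gamma^2=1/F(\gamma)$. If the observation at precision $\gamma$ is the one at precision $\gamma'\ge\gamma$ plus independent Gaussian noise, then
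$${\rm E}(f_\gamma-f_{\gamma'})^2=1/F(\gamma)-1/F(\gamma').$$
In particular, $F$ is nondecreasing.

The *Bernoulli–Gaussian* prior of density $\mu\in(0,1)$ is $\mathcal N(0,1/\mu)$ with probability $\mu$ and zero otherwise.

**Lemma 2.** For this prior, $\hat\phi_\gamma$ is Lipschitz, $J$ is analytic on $(0,\infty)$, and the number $r$ of maximizers in (1) is finite. If $\mu\le0.1$ and $D\le0.6$, then $r=1$. If $\mu\le0.1$ and $D$ is small enough, then $J(\gamma_D)<\alpha$.

## 3 Lower Bounds for Adaptive Algorithms

### 3.1 General Spectrum

The Christoffel function of $\nu_x$ at zero is
$$\chi_n=\min\Big\{\int p^2\,d\nu_x:\ \deg p\le n,\ p(0)=1\Big\}.$$

**Theorem 1.** Assume A1 and let $n=\lceil T/2\rceil$. If $J(\bar\gamma)>1-\chi_n$, then every $T$-product algorithm satisfies
$$\liminf_{N\to\infty}\tfrac1N{\rm E}\|\hat{\mathbf x}-\mathbf x\|^2\ge m(\bar\gamma).$$

Thus $T$ products cannot take an algorithm past a barrier that stops noiseless AMP at rate $1-\chi_n$. The proof is in SI section 3.

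### 3.2 Geometric Spectrum

**Lemma 3.** Under A2, for $1\le n\le\kappa/4$,
$$1-\chi_n\le\frac{\delta}{L}\Big(H_n+128\,\frac{n^4}{\kappa^4}\Big).$$

The proof is in SI section 2. Write $T_0=2e^{-\gamma_{\rm E}}\kappa^\theta$.

**Corollary 1.** Under A1–A2, if $\theta<1$, then $T^*\ge(1-o(1))T_0$, whatever $Q$ and $\sigma$ are.

*Proof.* Fix $\varepsilon\in(0,1)$ and let $n=\lceil(1-\varepsilon)T_0/2\rceil$. Then $H_n=\theta L+\ln(1-\varepsilon)+o(1)$, so $1-\chi_n<\alpha$ for large $\kappa$. By continuity, some $\bar\gamma<\gamma_D$ has $J(\bar\gamma)>1-\chi_n$. By Theorem 1, $2n$ products leave an MSE of at least $m(\bar\gamma)>D$. ∎

### 3.3 Heavy Clipping or Noise

**Theorem 2.** Assume A1–A3. Suppose that $d<\theta$, or that $\mathrm{SNR}\le\kappa^{2\rho}$ for a fixed $\rho\in[0,\theta)$. Then $T^*=\infty$ for all sufficiently large $\kappa$.

The proof is in SI section 4.

## 4 Legendre Generalized Memory AMP

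In Sections 4.1–4.4 we assume A1–A3, a Bernoulli–Gaussian prior, and
$$d>\theta,\qquad \mathrm{SNR}\ge\kappa^{2\theta}. \tag{2}$$

### 4.1 The Algorithm

The first stage undoes the clipping. It uses the Fejér polynomials, of degree $j-1$, defined by
$$K_j(\sin^2\vartheta)=\frac{\sin^2j\vartheta}{j^2\sin^2\vartheta}.$$
For $K=K_j$, put $\bar K=\int K\,d\nu_z$ and $\tilde K=\lambda_1^{-1}\int\lambda K\,d\nu_z$.

Fix $\mathfrak c'<\mathfrak c$ with $d_0={\rm P}(|G|<\mathfrak c')>\theta$. Let $Z\sim\mathcal N(0,\lambda_1)$ have channel output $Y$, and set
$$\Theta=1\{|Y|<\mathfrak c'\sqrt{\lambda_1}\},\quad d'={\rm E}\Theta,\quad\Omega=\Theta(Y-Z)/d',\quad\varpi={\rm E}\{\Omega Z\}/\lambda_1.$$
Let $\boldsymbol\Theta$ be the diagonal matrix obtained by applying the same test to $\mathbf y$. The constants $j_0\in\mathbb N$ and $\varrho>1$ below are chosen in SI section 6.

The second stage estimates the signal. Let $P_j$ be the Legendre polynomial on $[0,1]$ with $P_j(0)=1$. Put
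$$R_j=\frac{P_j-\int P_j\,d\nu_x}{1-\int P_j\,d\nu_x},\qquad q_j(\lambda)=\frac{1-R_j(\lambda)}\lambda,\qquad a_j=\frac{\delta H_j}L .$$
Fix $\varepsilon>0$. The long degree is $n=\lceil(1+\varepsilon)T_0/2\rceil$ and the short degree is $\ell=\lfloor n/L^2\rfloor$.

Let $p$ be the largest order of vanishing of $\alpha-J$ at a maximizer in (1). The *windows* are the $r$ intervals of half-width $L^{-1/(2p)}$ centered at the maximizers.

> **Legendre GMAMP.**
>
> *Stage 1.* Start from $\mathbf z_0=\mathbf y/d$. For $k=0,1,\dots$, while $j_k=\lceil j_0\varrho^k\rceil\le\kappa^\theta L^{-1/4}$, take $K=K_{j_k}$ and compute
> $$\text{LE: }\ \check{\mathbf z}_k=\frac{\bar K\mathbf I-K(\mathbf A\mathbf A^{\rm T})}{\bar K-\tilde K}\,\mathbf z_k,\qquad \text{NLE: }\ \mathbf z_{k+1}=\frac{\check{\mathbf z}_k+\boldsymbol\Theta(\mathbf y-\check{\mathbf z}_k)/d'}{1+\varpi}.$$
> Call the last NLE output $\hat{\mathbf z}$.
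>
> *Stage 2.* Start from $\mathbf x_0=\mathbf 0$ and $\gamma_0=0$. While $\gamma_k<\gamma_D$, perform one of the two LE steps
> $$\text{fresh step of degree }j:\quad\check{\mathbf x}_{k+1}=\mathbf x_k+q_j(\mathbf A^{\rm T}\mathbf A)\mathbf A^{\rm T}(\hat{\mathbf z}-\mathbf A\mathbf x_k),$$
> $$\text{memory step:}\quad\check{\mathbf x}_{k+1}=\check{\mathbf x}_{k_*+1}+R_\ell(\mathbf A^{\rm T}\mathbf A)(\mathbf x_k-\mathbf x_{k_*}).$$
> If $\gamma_k$ is outside the windows, take a fresh step of degree $\ell$. When it first enters a window, set $k_*=k$ and take a fresh step of degree $n$. While it remains in that window, take memory steps.
>
> NLE: among combinations of $\check{\mathbf x}_1,\dots,\check{\mathbf x}_{k+1}$ with weights summing to one, let $\bar{\mathbf x}_{k+1}$ have the least limiting error variance, $1/\gamma_{k+1}$. Set $\mathbf x_{k+1}=\phi_{\gamma_{k+1}}(\bar{\mathbf x}_{k+1})$.
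>
> *Output.* Return $\hat\phi_{\gamma_k}(\bar{\mathbf x}_k)$, projected onto the ball of radius $2\sqrt N$. If $\gamma_k=\infty$, stop and use $\bar{\mathbf x}_k$ itself.

The steps have the following roles.

- All scalar coefficients are deterministic and are computed from the state evolution.
- A fresh step costs $2j$ products. A memory step costs $2\ell$.
- Progress inside a window is slow, but the estimate changes little there. The long filter is therefore applied once, and only the changes pass through the short filter.

### 4.2 Orthogonality and State Evolution

Write $\mathbf f_k=\mathbf x_k-\mathbf x$ and $\mathbf s_k=\mathbf z_k-\mathbf z$.

**Proposition 1.** Fix $\kappa$ and finitely many steps. Up to perturbations of norm $o_P(\sqrt N)$, each family below has IID centered jointly Gaussian rows.

1. The vectors $\mathbf z$ and $\check{\mathbf z}_k-\mathbf z$. They are independent of $\mathbf w$, and the errors are independent of $\mathbf z$.
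2. The errors $\check{\mathbf x}_k-\mathbf x$. They are independent of $\mathbf x$.
3. The families $\{\mathbf V^{\rm T}\mathbf x,\mathbf V^{\rm T}\mathbf f_k\}$ and $\{\mathbf U^{\rm T}\mathbf s_k\}$. They are independent of each other.

**Proposition 2.** For suitable $j_0$ and $\varrho$, Stage 1 uses $O(\kappa^\theta L^{-1/4})$ products, and $\hat{\mathbf z}$ has error variance $O(\kappa^{-2\theta}L^{-1/2})$. Up to $o(1/L)$, uniformly in $k$, the error variance of $\check{\mathbf x}_{k+1}$ is
$$\frac{1/a_j-1}{F(\gamma_k)} \tag{3}$$
for a fresh step of degree $j$, and
$$\frac{1/a_n-1}{F(\gamma_k)}+\Big(\frac1{a_\ell}-\frac1{a_n}\Big)\Big(\frac1{F(\gamma_{k_*})}-\frac1{F(\gamma_k)}\Big) \tag{4}$$
for a memory step.

These are proved in SI sections 5 and 6.

### 4.3 Optimality

**Theorem 3.** Assume A1–A3, a Bernoulli–Gaussian prior and (2). As $\kappa\to\infty$,
$$(1-o(1))\,T_0\le T^*\le(r+o(1))\,T_0 .$$
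The upper bound is attained by Legendre GMAMP with $\varepsilon\to0$ slowly. In particular, if $\mu\le0.1$ and $D\le0.6$, then
$$T^*=\big(2e^{-\gamma_{\rm E}}+o(1)\big)\,\kappa^{\alpha/\delta}.$$

The proof is in SI section 7.

*Example.* The main experiment of [8] has $\mu=0.1$, $\delta=0.5$ and, in our normalization, $\mathfrak c=\sqrt2$. Hence $d\approx0.84$. Numerically, $\alpha\approx0.21$ for small $D$, so the optimal growth is about $\kappa^{0.42}$.

The theorem is asymptotic and its lower-order terms decay slowly. It does not predict the counts at $\kappa\le50$, and we do not determine the exponent of the particular algorithm of [8]. The boundary case $d=\theta$ is not covered.

### 4.4 Complexity Comparison

A *memoryless polynomial scheme* is given $\mathbf z$ exactly. From $\mathbf x_0=\mathbf 0$ it iterates
$$\check{\mathbf x}_{k+1}=\mathbf x_k+q^{(k)}(\mathbf A^{\rm T}\mathbf A)\mathbf A^{\rm T}(\mathbf z-\mathbf A\mathbf x_k),\qquad\mathbf x_{k+1}=\phi_{\gamma_{k+1}}(\check{\mathbf x}_{k+1}),$$
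and finally applies the posterior mean. Here $1/\gamma_{k+1}$ is the error variance of $\check{\mathbf x}_{k+1}$. The polynomial $R^{(k)}=1-\lambda q^{(k)}$ is deterministic and has zero $\nu_x$-mean, but is otherwise arbitrary. If it has degree $n_k$, the step uses at least $2n_k-1$ products.

**Theorem 4.** In the setting of Theorem 3, suppose $J(\gamma_D)<\alpha$. Every memoryless polynomial scheme that reaches MSE $D$ has
$$\sum_kn_k\ge c\,\kappa^\theta\sqrt{\ln\kappa}$$
for large $\kappa$, where $c>0$ does not depend on $\kappa$.

Thus memory saves an unbounded factor over this class. The proof is in SI section 7.

### 4.5 The Case of Linear $Q$

Let $Q$ be the identity, $\theta<1$ and $\mathrm{SNR}\ge\kappa^{2\theta}$. Corollary 1 still applies. Stage 2 can be run with $\hat{\mathbf z}=\mathbf y$, since $\sigma^2=O(\kappa^{-2\theta}/L)$. The bounds of Theorem 3 are therefore the same with and without clipping.

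# Part II. Supplementary information

We use *Haar conditioning* [4, 5] throughout. After finitely many adaptive products with a Haar matrix or its transpose, the matrix is conditionally a Haar isometry between the orthogonal complements of the explored subspaces. The image of a new orthogonal direction can therefore be generated by projecting a fresh Gaussian vector onto the complement and normalizing it.

## 1 Properties of the Orthogonal NLE

### 1.1 Proof of Lemma 1

Linear estimation gives $m(\gamma)\le1/(1+\gamma)$, so $F\ge1$ and $J<1$. Let $e=\hat\phi_\gamma(X+\zeta)-X$, and use primes for precision $\gamma'$. Then $Ff=e/m-\gamma\zeta$.

The error $e'$ is orthogonal to every square-integrable function of the two observations. Hence ${\rm E}e'e={\rm E}e'\zeta=m'$. Likewise ${\rm E}e\zeta=m$, which gives ${\rm E}f\zeta=0$.

Gaussian regression of $\zeta'$ on $\zeta$ gives ${\rm E}e\zeta'=m\gamma/\gamma'$ and ${\rm E}\zeta\zeta'=1/\gamma'$. Therefore
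$$FF'\,{\rm E}ff'=1/m-\gamma-\gamma+\gamma=F.$$
So ${\rm E}ff'=1/F'$, and the remaining claims follow. ∎

### 1.2 Proof of Lemma 2

Put $t=\gamma/\mu$ and $b=(1-\mu)/\mu$. Bayes' rule gives
$$\hat\phi_\gamma(u)=\frac{tu}{1+t}\Big[1+b\sqrt{1+t}\,e^{-\gamma tu^2/(2(1+t))}\Big]^{-1},$$
which has a bounded derivative. From $m=1-{\rm E}\{X\hat\phi_\gamma\}$ we obtain
$$\frac J\mu=\frac t{1+t}+\frac{k(t)}{\sqrt{1+t}},\qquad k(t)={\rm E}\,\frac{b\,t^2G^2}{b\sqrt{1+t}+e^{tG^2/2}}=\sqrt{\frac t{2\pi}}\int\frac{b\,v^2e^{-v^2/(2t)}}{b\sqrt{1+t}+e^{v^2/2}}\,dv .$$
The last expression is holomorphic for ${\rm Re}\,t>0$. By dominated convergence it also gives $J\to\mu$ as $t\to\infty$. Since $J(0)=0<\alpha$, the maximizers are finitely many zeros of $\alpha-J$, each of finite order.

*Uniqueness when $\alpha\ge1.2\mu$.* Write $\alpha=(1+a)\mu$ and $q=a/(1+a)\in[1/6,1)$. Then $J-\alpha$ has the same sign as
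$$\ln k(t)-\ln\frac{1+a+at}{\sqrt{1+t}}. \tag{5}$$

Substitute $t=e^u$ and $|G|=e^v$ in the first expression for $k$. The integrand is jointly log-concave in $(u,v)$, because its denominator is a sum of log-convex functions. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\ln k$ is concave in $u$.

The subtracted term in (5) has second $u$-derivative
$$\frac{qt}{(1+qt)^2}-\frac t{2(1+t)^2}.$$
For $t\ge1+a$ this is positive, since
$$q\Big(\frac{1+t}{1+qt}\Big)^2\ge q(2-q)^2>\frac12.$$
Every maximizer has $t\ge J/\mu=1+a$. Two maximizers would be two zeros of the strictly concave function (5), which would force $J>\alpha$ between them. Hence $r=1$.

*The case $\mu\le0.1$.* Here $b\ge9$. With $W$ chi-square with three degrees of freedom,
$$m(2\mu)\ge\tfrac13+\tfrac23\,{\rm E}\big[1+e^W/(9\sqrt3)\big]^{-1}.$$
Bounding the probability and the integrand on each of $(0,1],\dots,(3,4]$ shows that the expectation exceeds
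$$0.19\cdot0.85+0.22\cdot0.67+0.18\cdot0.43+0.13\cdot0.22>0.4.$$
So $m(2\mu)>0.6$. For $D\le0.6$ this gives $\gamma_D>2\mu$ and $\alpha\ge J(2\mu)>1.2\mu$. Finally, $J(\gamma_D)\to\mu$ as $D\to0$, which proves the last claim. ∎

## 2 Legendre Polynomials and Proof of Lemma 3

On $[0,1]$ we have $|P_n|\le1$ and $|P_n'|\le n(n+1)$. Let $I_n=\int_0^1(1-P_n)\,d\lambda/\lambda$. The recurrence
$$(n+1)P_{n+1}=(2n+1)(1-2\lambda)P_n-nP_{n-1}$$
gives $(n+1)(I_{n+1}-I_n)=n(I_n-I_{n-1})$ for $n\ge1$. Since $I_0=0$ and $I_1=2$, we get $I_n=2H_n$.

For $0\le j\le n$, the polynomial $(1-P_j)/\lambda$ is orthogonal to $P_n$. Hence
$$\int_0^1\frac{1-P_nP_j}\lambda\,d\lambda=2H_n,\qquad\int P_nP_j\,d\nu_x=1-a_n+O(n^2/\kappa^2). \tag{6}$$

Any polynomial in the definition of $\chi_n$ has the form $p=P_n+\lambda q$ with $\deg q<n$. Let $S=\max_{[0,1]}|q|$. Markov's polynomial inequality gives $|q'|\le2n^2S$. So $|q|\ge S/2$ on an interval of length $1/(4n^2)$, and
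$$\int_0^1\lambda q^2\,d\lambda\ge\frac{S^2}{128n^4}.$$

Put $\epsilon=\kappa^{-2}\le1/(16n^2)$. Use (6) and $\int_0^1P_nq\,d\lambda=0$, and subtract the integral over $[0,\epsilon]$:
$$\int_\epsilon^1\frac{p^2-1}\lambda\,d\lambda\ \ge\ -2H_n+\frac{S^2}{128n^4}-2\epsilon S-\frac{\epsilon^2S^2}2\ \ge\ -2H_n-256\,n^4\epsilon^2 .$$
Multiplying by $\delta/(2L)$ proves the lemma. ∎

## 3 Proof of Theorem 1

### 3.1 A Smoothed Model

For $\mathbf u\in\mathbb R^N$, let $\mathcal S(\mathbf u)$ be the law on the sphere of radius $\sqrt N$ with density proportional to $\exp(N\mathbf u^{\rm T}\tilde{\mathbf u})$.

If $\|\mathbf u\|=\sqrt N+O_P(1)$ and $\tilde{\mathbf u}\sim\mathcal S(\mathbf u)$, then $\|\tilde{\mathbf u}-\mathbf u\|=O_P(1)$. Indeed, $\tau=1-\cos\angle(\mathbf u,\tilde{\mathbf u})$ has density proportional to
$$e^{-N^{3/2}\|\mathbf u\|\tau}\,[\tau(2-\tau)]^{(N-3)/2}.$$
It is thus stochastically dominated by a gamma variable of mean $O(1/N)$.

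Draw $\mathbf x$ from the prior and $\tilde{\mathbf x}\sim\mathcal S(\mathbf x)$. Independently, draw $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\tilde{\boldsymbol\xi}\sim\mathcal S(\boldsymbol\xi)$. Let $\mathbf V$ be Haar conditioned on $\mathbf V\tilde{\boldsymbol\xi}=\tilde{\mathbf x}$. With independent $\mathbf U$ and $\mathbf w$, set
$$\mathbf y=Q(\mathbf U\boldsymbol\Sigma\boldsymbol\xi)+\mathbf w.$$

Since $\tilde{\boldsymbol\xi}$ is uniform on its sphere, $\mathbf V$ is Haar and independent of $\mathbf x$. Replacing $\boldsymbol\xi$ by $\mathbf V^{\rm T}\mathbf x$ in $\mathbf y$ therefore gives the original model.

The fourth-moment assumption gives $\|\mathbf x\|=\sqrt N+O_P(1)$, so $\|\boldsymbol\xi-\mathbf V^{\rm T}\mathbf x\|=O_P(1)$. As $Q$ is Lipschitz and $\sigma>0$, the log-likelihood ratio of the two models is $O_P(1)$ under the original one. An event of vanishing probability in the smoothed model thus has vanishing probability in the original model. We use the smoothed model in SI sections 3 and 4.

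Call a product with $\mathbf A$ a *forward* step and a product with $\mathbf A^{\rm T}$ a *backward* step. Append a forward step $T+1$ with input $\hat{\mathbf x}$. Let $E_t\subset\mathbb R^N$ be spanned by the forward inputs and backward outputs up to step $t$. Define
$$e_t=\tfrac1N{\rm dist}^2(\tilde{\mathbf x},E_t)=\tfrac1N{\rm dist}^2(\tilde{\boldsymbol\xi},\mathbf V^{\rm T}E_t),\qquad\Delta_t=\frac1{e_t}-\frac1{e_{t-1}}.$$
In these two sections, $\gamma_t$ and $\beta_t$ denote the sums of $\Delta_j$ over the backward and forward steps $j\le t$, respectively. Then
$$1/e_t=1+\gamma_t+\beta_t. \tag{7}$$

### 3.2 Comparison with a Gaussian Channel

The next lemma applies on either side of $\mathbf V$.

| Side | $\mathbf u$ | $\tilde{\mathbf u}$ | $\mathbf u'$ | $\mathbf O$ | $\omega$ | Incoming steps | $\Gamma_t$ |
|---|---|---|---|---|---|---|---|
| Signal | $\mathbf x$ | $\tilde{\mathbf x}$ | $\tilde{\boldsymbol\xi}$ | $\mathbf V$ | none | backward | $\gamma_t$ |
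| Channel | $\boldsymbol\xi$ | $\tilde{\boldsymbol\xi}$ | $\tilde{\mathbf x}$ | $\mathbf V^{\rm T}$ | $(\mathbf U,\mathbf y)$ | forward | $\beta_t$ |

In both cases $\tilde{\mathbf u}=\mathbf O\mathbf u'$. Incoming steps apply $\mathbf O$. The other steps, called *outgoing*, apply $\mathbf O^{\rm T}$.

**Lemma 4.** Let $h$ be continuous on $[0,B]$. Suppose that for each $\gamma\in[0,B]$ there are $c>0$ and high-probability events $\mathcal G_N$, determined by $(\mathbf u,\omega)$, with the following property. For large $N$, every randomized estimator $\hat{\mathbf u}$ based on $(\omega,\sqrt\gamma\,\mathbf u+\mathbf g)$ satisfies
$${\rm P}\big(\mathcal G_N,\ \|\hat{\mathbf u}-\mathbf u\|^2\le Nh(\gamma)\big)\le e^{-cN}. \tag{8}$$
Then, for fixed $t$ and $\varepsilon>0$,
$${\rm P}\big(e_{t-1}\ge1/B,\ \text{step }t\text{ is outgoing},\ e_t\le h(\Gamma_t)-\varepsilon\big)\to0.$$

*Proof.* We compare the true experiment with one that accesses $\mathbf u$ only through $\omega$ and Gaussian observations.

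*1) The record.* The initial record consists of $\mathbf U$, $\mathbf y$, $\mathbf u'$ and the algorithm's randomness. Apart from $\omega$, it is independent of $(\mathbf u,\omega)$.

At each step, take the vector given to $\mathbf O$ or $\mathbf O^{\rm T}$, remove its component in the explored subspace, and normalize it. Record its image, which we call the answer. If the remainder is zero, record nothing. The record determines the run of the algorithm and all $e_j$.

Below, $\perp$ denotes projection off the current explored subspace, which is $E_{j-1}$ or $\mathbf V^{\rm T}E_{j-1}$ according to the side.

*2) The true law of an answer.* Given $\mathbf u$ and the initial record, $\mathbf O$ has density proportional to $\exp(N\mathbf u^{\rm T}\mathbf O\mathbf u')$ with respect to Haar measure. By Haar conditioning, at any later step its unexplored block has density proportional to $\exp(N(\mathbf u^\perp)^{\rm T}\mathbf O\mathbf u'^\perp)$.

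The law of the next answer is therefore rotationally symmetric about an axis. The axis is $\mathbf u^\perp$ for an incoming step and $\mathbf u'^\perp$ for an outgoing step. Let $\psi$ be the angle between the answer and the axis.

Suppose $\|\mathbf u\|\le2\sqrt N$. Composing the block with a rotation through an angle $\vartheta$ changes the exponent by at most $2N^2\vartheta$. So the density of $\psi$ is $\sin^{N'-2}\psi$ times a function with $2N^2$-Lipschitz logarithm, where $N'$ is the unexplored dimension.

Moving from any angle by at most $N^{-2}$ in the direction of $\pi/2$ lowers this density by at most a constant factor. Since it integrates to one, it is everywhere $O(N^2)$.

*3) The comparison experiment.* Keep the law of $\mathbf u$ and the initial record, and keep the rules that select queries. Compute $e_j$ from $\mathbf u'$, and halt if $e_j<1/B$ for some $j<t$. Change the answers as follows.

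- An outgoing answer has $\psi$ uniform on $[0,\pi]$ and is rotationally symmetric about $\mathbf u'^\perp$.
- At an incoming step $j$, sign the query, in both experiments, so that its angle $\vartheta$ with $\mathbf u'^\perp$ is at most $\pi/2$. Then $e_j=e_{j-1}\sin^2\vartheta$, so $\Delta_j=\cot^2\vartheta/e_{j-1}$ is known before the answer. Answer with the direction of $(\sqrt{\Delta_j}\,\mathbf u+\mathbf g_j)^\perp$, where $\mathbf g_j$ is fresh.

*4) The likelihood ratio.* Both experiments have the same axial symmetries. Their likelihood ratio for $(\mathbf u,\text{record})$ is thus a product of ratios of angle densities.

Fix $C$, and consider a true outcome with $\|\mathbf u-\tilde{\mathbf u}\|\le C$ and $e_{t-1}\ge1/B$. At an incoming step $j<t$, the answer makes angle exactly $\vartheta$ with $\tilde{\mathbf u}^\perp$, and $\sin^2\vartheta\ge1/B$. Also $\|\mathbf u^\perp\|=\sqrt{Ne_{j-1}}+O(1)$ and $\psi=\vartheta+O(N^{-1/2})$. Hence
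$$\cot\psi=O(1),\qquad\sqrt N\cot\psi-\sqrt{\Delta_j}\,\|\mathbf u^\perp\|=O(1). \tag{9}$$

In the comparison experiment, $\cot\psi=(\sqrt{\Delta_j}\|\mathbf u^\perp\|+G)/R$, where $R^2$ is an independent chi-square variable with $N'-1$ degrees of freedom. The density of $\cot\psi$ at $\tau$ is
$$(2\pi)^{-1/2}\,{\rm E}\Big\{R\exp\big[-\tfrac12(\tau R-\sqrt{\Delta_j}\|\mathbf u^\perp\|)^2\big]\Big\}.$$
Since $R=\sqrt N+O_P(1)$, this is at least a constant times $\sqrt N$ under (9). The comparison density of $\psi$ is then at least one. So, if step $t$ is outgoing, the likelihood ratio up to step $t$ is $O(N^{2t})$ at all these outcomes.

*5) Conclusion.* Let $\hat{\mathbf u}$ be the projection of $\tilde{\mathbf u}$ onto the explored subspace after step $t$. It can be computed from $\mathbf u'$ and the recorded pairs. On the event in the lemma, with $\|\mathbf u-\tilde{\mathbf u}\|\le C$ and $N$ large,
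$$\|\hat{\mathbf u}-\mathbf u\|^2/N\le h(\Gamma_t)-\varepsilon/2.$$
By uniform continuity, some $\gamma$ in a fixed finite grid then satisfies $\Gamma_t\le\gamma$ and $\|\hat{\mathbf u}-\mathbf u\|^2\le Nh(\gamma)$.

In the comparison experiment, the Gaussian observations can be read from successive increments, of lengths $\Delta_j$, of a Brownian motion with drift $\mathbf u$. On $\{\Gamma_t\le\gamma\}$ only the path up to time $\gamma$ is used. That path can be generated from its endpoint and an independent Brownian bridge. Hence (8) applies.

The true probability in the lemma is therefore at most
$$O(N^{2t})e^{-cN}+o(1)+{\rm P}(\|\mathbf u-\tilde{\mathbf u}\|>C).$$
Let $N\to\infty$ and then $C\to\infty$. ∎

### 3.3 The Barrier

We first show that, on the signal side, (8) holds with $h=m-\varepsilon$ for any $\varepsilon>0$. For $\tau>0$ let
$$m_\tau={\rm E}\,\inf_v\,{\rm E}\Big\{\frac{1-e^{-\tau(X-v)^2}}\tau\ \Big|\ \sqrt\gamma X+G\Big\}.$$
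The posterior is a product measure, so every estimator has
$${\rm E}\,e^{-\tau\|\hat{\mathbf u}-\mathbf x\|^2}\le(1-\tau m_\tau)^N.$$
As $\tau\downarrow0$, the inner expectations increase, and they are continuous in $v$ on the compact set $[-\infty,\infty]$. Their infima therefore converge to the posterior variance, and $m_\tau\uparrow m(\gamma)$. Markov's inequality with small $\tau$ gives (8).

Lemma 4 now shows, for every fixed $B$ and $t$, that
$$e_t\ge m(\gamma_t)-o_P(1)\quad\text{on }\{e_{t-1}\ge1/B,\ \text{step }t\text{ is forward}\}. \tag{10}$$

**Lemma 5.** Let $0<a<J(\bar\gamma)$. Suppose that, for every fixed $B$ and $t\le T$,
$$e_t\ge\frac{1-a}{1+\beta_t}-o_P(1)\quad\text{on }\{e_{t-1}\ge1/B,\ \text{step }t\text{ is backward}\}. \tag{11}$$
Then, in the original model, $\liminf_N\frac1N{\rm E}\|\hat{\mathbf x}-\mathbf x\|^2\ge m(\bar\gamma)$.

*Proof.* Since $a<J(\bar\gamma)$, we can choose $\bar F$ with
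$$F(\bar\gamma)<\bar F<\bar\gamma(1-a)/a.$$
We show by induction that $\gamma_t\le\bar\gamma$ and $1+\beta_t\le\bar F$ with high probability. This holds at $t=0$. If it holds at $t-1$, then (7) gives $e_{t-1}\ge1/(\bar\gamma+\bar F)$.

- A forward step leaves $\gamma_t$ unchanged. By (7), (10) and Lemma 1, $1+\beta_t\le F(\gamma_t)+o_P(1)\le F(\bar\gamma)+o_P(1)$.
- A backward step leaves $\beta_t$ unchanged. By (7) and (11), $\gamma_t\le\bar Fa/(1-a)+o_P(1)$.

Both bounds are preserved. At the appended step, (10) gives
$$\|\hat{\mathbf x}-\tilde{\mathbf x}\|^2/N\ge e_{T+1}\ge m(\bar\gamma)-o_P(1).$$
The same bound holds with $\mathbf x$ in place of $\tilde{\mathbf x}$, and it transfers to the original model by SI section 3.1. The loss is nonnegative, so the bound on its expectation follows. ∎

### 3.4 The Degree Constraint

It remains to prove (11) for any $a\ge1-\chi_n$.

The pair $(\tilde{\boldsymbol\xi},\boldsymbol\xi)$ is rotationally invariant. We may thus take $\tilde{\boldsymbol\xi}=\sqrt N\mathbf g_0/\|\mathbf g_0\|$ and $\boldsymbol\xi\in{\rm span}(\mathbf g_0,\mathbf g_{-1})$, with independent standard Gaussian vectors $\mathbf g_0,\mathbf g_{-1}$.

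Generate $\mathbf V$ and $\mathbf U$ by Haar conditioning, starting from the pair $(\tilde{\boldsymbol\xi},\tilde{\mathbf x})$ and from the query $\boldsymbol\Sigma\boldsymbol\xi$, respectively. At step $j$, use a fresh Gaussian $\mathbf g_j\in\mathbb R^N$ for $\mathbf V^{\rm T}$, or $\mathbf h_j\in\mathbb R^M$ for $\mathbf U^{\rm T}$. Put $\boldsymbol\Lambda=\boldsymbol\Sigma^{\rm T}\boldsymbol\Sigma$ and $W_t=\mathbf V^{\rm T}E_t$.

*Backward steps.* The observation uses one multiplication by $\boldsymbol\Sigma$, and each step uses one by $\boldsymbol\Sigma$ or $\boldsymbol\Sigma^{\rm T}$. By induction, after $t$ steps every explored vector in singular coordinates is a combination of the $\mathbf g_j$ and $\mathbf h_j$, each multiplied by at most $t+1$ such factors.

The vector $\boldsymbol\Sigma^{\rm T}\mathbf U^{\rm T}\mathbf v$ added to $W_t$ by a backward step carries at least one factor. It therefore lies in
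$$\mathcal K={\rm span}\{\boldsymbol\Lambda^i\mathbf g_j:1\le i\le n\}+{\rm span}\{\boldsymbol\Lambda^i\boldsymbol\Sigma^{\rm T}\mathbf h_j:0\le i\le n\}.$$

*Forward steps.* Let step $j$ add a direction at angle $\vartheta\le\pi/2$ to $\tilde{\mathbf x}^\perp$. Its image under $\mathbf V^{\rm T}$ is
$$\cos\vartheta\,\frac{\tilde{\boldsymbol\xi}^\perp}{\|\tilde{\boldsymbol\xi}^\perp\|}+\sin\vartheta\,\frac{\mathbf g_j'}{\|\mathbf g_j'\|},$$
where $\mathbf g_j'$ is $\mathbf g_j$ projected off $W_{j-1}$ and $\tilde{\boldsymbol\xi}$. Modulo $W_{j-1}$, this is a multiple of $\mathbf g_j+\tau_j\tilde{\boldsymbol\xi}$. On $\{e_j\ge1/B\}$,
$$\tau_j=\frac{\|\mathbf g_j'\|\cot\vartheta-\mathbf g_j^{\rm T}\tilde{\boldsymbol\xi}^\perp/\|\tilde{\boldsymbol\xi}^\perp\|}{\sqrt{Ne_{j-1}}}=\sqrt{\Delta_j}+o_P(1).$$

*The distance.* Every vector in $\tilde{\boldsymbol\xi}-W_t$ now equals $c_0\tilde{\boldsymbol\xi}-\sum_jc_j\mathbf g_j$ plus an element of $\mathcal K$. The sum runs over forward steps, and $c_0+\sum_jc_j\tau_j=1$. Such a vector has the form
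$$\sum_jp_j(\boldsymbol\Lambda)\mathbf g_j+\sum_j\tilde p_j(\boldsymbol\Lambda)\boldsymbol\Sigma^{\rm T}\mathbf h_j.$$
All degrees are at most $n$, $p_0(0)=c_0\sqrt N/\|\mathbf g_0\|$, and $p_j(0)=-c_j$ at the forward steps.

The family $\{\boldsymbol\Lambda^i\mathbf g_j,\boldsymbol\Lambda^i\boldsymbol\Sigma^{\rm T}\mathbf h_j:0\le i\le n,\ j\le T\}$ is finite and not adaptive. Its normalized Gram matrix converges to a block-diagonal matrix whose blocks are moment matrices of $\nu_x$ and $\lambda\,d\nu_x$. The limit is positive definite because the support is infinite.

The squared norms therefore converge with uniform relative error over all coefficients. On the event in (11), the Cauchy–Schwarz inequality gives
$$e_t\ge(1-o_P(1))\,\chi_n\min_{c_0+\sum c_j\tau_j=1}\Big(c_0^2+\sum_jc_j^2\Big)=\frac{(1-o_P(1))\,\chi_n}{1+\sum_j\tau_j^2}.$$
Since $\sum_j\tau_j^2=\beta_t+o_P(1)$, this is (11). Lemma 5 with $1-\chi_n<a<J(\bar\gamma)$ proves Theorem 1. ∎

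## 4 Proof of Theorem 2

Let $\theta_0=d$ if $d<\theta$, and $\theta_0=\rho$ otherwise. In both cases $\theta_0<\min\{\theta,1\}$. Choose $\eta>0$ with $\theta_0+5\eta<\min\{\theta,1\}$, and set
$$a'=\delta(\theta_0+4\eta),\qquad a=\delta(\theta_0+5\eta)<\alpha.$$

We verify (8) on the channel side with $h(\gamma)=(1-a)/(1+\gamma)$, for all $\gamma$ and all $\kappa$ above a threshold independent of $\gamma$. Lemma 4 then gives (11) for every $T$. Lemma 5, with $\bar\gamma<\gamma_D$ such that $J(\bar\gamma)>a$, completes the proof.

*Linear observations.* Suppose an estimator sees $\mathbf U$, $\mathbf w$, $\sqrt\gamma\boldsymbol\xi+\mathbf g$, and at most $a'N$ adaptively chosen linear functionals of $\boldsymbol\xi$. Its posterior is Gaussian, with variance $1/(1+\gamma)$ in at least $(1-a')N$ orthogonal directions.

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson's inequality). The chi-square lower tail thus gives
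$${\rm P}\big(\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|^2\le Nh(\gamma)\big)\le e^{-c_0N}, \tag{12}$$
where $c_0>0$ depends only on $a$ and $a'$.

Let $\mathbf z=\mathbf U\boldsymbol\Sigma\boldsymbol\xi$, and let $\mathbf z^{(\tau)}$ be the contribution of the first $\lceil\tau M\rceil$ coordinates of $\boldsymbol\xi$. With high probability, $\|\mathbf z-\mathbf z^{(\tau)}\|^2\le2N\kappa^{-2\tau}$. Put $\epsilon_\kappa=2\kappa^{-2\eta}/\lambda_1$, which tends to zero as $\kappa\to\infty$.

*Case $\theta_0=\rho$.* With high probability,
$$\|Q(\mathbf z)-Q(\mathbf z^{(\rho+\eta)})\|^2/\sigma^2\le N\epsilon_\kappa.$$
Consider the log-likelihood ratio of $\mathbf y$ against the model that uses $\mathbf z^{(\rho+\eta)}$. It is at most $N\epsilon_\kappa$ on a high-probability event $\mathcal G_N$. In that model (12) applies. So the probability in (8) is at most $e^{-(c_0-\epsilon_\kappa)N}$, as required for large $\kappa$.

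*Case $\theta_0=d$.* Choose $\tau>0$ with ${\rm P}(|G|\le\mathfrak c+2\tau)<d+\eta$. Define
$$S=\{i:|z_i^{(\eta)}|\le(\mathfrak c+\tau)\sqrt{\lambda_1}\},\qquad S'=\{i:|z_i-z_i^{(\eta)}|>\tau\sqrt{\lambda_1}\}.$$
The vector $\mathbf z$ is rotationally invariant, and its empirical law tends to $\mathcal N(0,\lambda_1)$. Every $i\in S\setminus S'$ has $|z_i|\le(\mathfrak c+2\tau)\sqrt{\lambda_1}$. So for large $\kappa$, the event
$$\mathcal G_N=\{|S'|\le N\epsilon_\kappa/\tau^2,\ \ |S\cup S'|\le(d+2\eta)M\}$$
has high probability.

Outside $S\cup S'$, the output is clipped and has the sign of $z_i^{(\eta)}$. Given $S'$, one can therefore compute $\mathbf y$ from $\mathbf U$, $\mathbf w$, the first $\lceil\eta M\rceil$ coordinates of $\boldsymbol\xi$, and $(z_i)_{i\in S\cup S'}$.

For each fixed candidate for $S'$, perform this computation and run the estimator, giving up if more than $a'N$ functionals are needed. Each run obeys (12). On $\mathcal G_N$, one of the runs reproduces the actual estimator.

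For large $\kappa$ there are at most $e^{c_0N/2}$ candidates of size at most $N\epsilon_\kappa/\tau^2$. A union bound gives (8). ∎

## 5 Proof of Proposition 1

Let $\check{\mathbf s}_k=\check{\mathbf z}_k-\mathbf z$ and $\mathbf s=\hat{\mathbf z}-\mathbf z$. The errors of Stage 1 satisfy
$$\check{\mathbf s}_k=\frac{(\tilde K-K)(\mathbf A\mathbf A^{\rm T})\,\mathbf z+(\bar K-K)(\mathbf A\mathbf A^{\rm T})\,\mathbf s_k}{\bar K-\tilde K}, \tag{13}$$
$$\mathbf s_{k+1}=\frac{(\mathbf I-\boldsymbol\Theta/d')\check{\mathbf s}_k+\boldsymbol\Theta(\mathbf y-\mathbf z)/d'-\varpi\mathbf z}{1+\varpi}. \tag{14}$$
With polynomials evaluated at $\mathbf A^{\rm T}\mathbf A$, the errors of a fresh step and a memory step are, respectively,
$$R_j\mathbf f_k+q_j\mathbf A^{\rm T}\mathbf s,\qquad R_n\mathbf f_k+(R_\ell-R_n)(\mathbf f_k-\mathbf f_{k_*})+q_n\mathbf A^{\rm T}\mathbf s. \tag{15}$$

*Gaussian surrogates.* Regard this recursion as a sequence of queries:

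- $\mathbf V^{\rm T}$ is applied to $\mathbf x$ and to the $\mathbf f_k$.
- $\mathbf U^{\rm T}$ is applied to the $\mathbf s_k$.
- $\mathbf U$ produces $\mathbf z$ and the errors (13).
- $\mathbf V$ produces the errors (15).

We generate the matrices along an ideal copy of the recursion, in which each answer is replaced by a Gaussian surrogate. Each ideal vector is a row-wise function of $\mathbf x$, $\mathbf w$, the singular values and earlier Gaussian vectors, with bounded fourth moments. Its normalized inner products therefore converge.

Suppose that every query so far to any $\mathbf O\in\{\mathbf U,\mathbf U^{\rm T},\mathbf V,\mathbf V^{\rm T}\}$ is asymptotically orthogonal to the earlier answers of $\mathbf O^{\rm T}$. Regress the new query on the earlier queries to the same $\mathbf O$, using the limiting coefficients. Let $\tau^2$ be the limiting mean square of the residual.

If $\tau=0$, the residual has norm $o_P(\sqrt N)$ and need not be queried. Otherwise, it is asymptotically orthogonal to the explored subspace. That subspace is spanned by earlier residuals and their images, whose limiting Gram matrix is diagonal and nonsingular. By Haar conditioning, the image of the new residual is $\tau\mathbf g+o_P(\sqrt N)$ with a fresh $\mathbf g$.

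This defines the surrogate. It also shows that the four families of answers are Gaussian, mutually independent, and independent of $(\mathbf x,\mathbf w)$.

*Orthogonality.* We check the supposition inductively.

- **Queries to $\mathbf U$.** The multiplier of $\mathbf U^{\rm T}\mathbf s_k$ in (13) has zero $\nu_z$-mean. The other term is built from the independent surrogate of $\mathbf V^{\rm T}\mathbf x$. Moreover, $\int\lambda(\tilde K-K)\,d\nu_z=0$, so $\check{\mathbf s}_k$ is uncorrelated with $\mathbf z$ and hence independent of it.
- **Queries to $\mathbf U^{\rm T}$.** Stein's identity gives ${\rm E}\{(Y/d-Z)Z\}=0$ for $\mathbf s_0$. In (14), ${\rm E}(1-\Theta/d')=0$ and ${\rm E}\{(\Omega-\varpi Z)Z\}=0$, while the LE errors are centered and independent of $(Z,Y)$. So $\mathbf s_{k+1}$ is orthogonal to $\mathbf z$ and to all earlier LE errors.
- **Queries to $\mathbf V$.** Every multiplier of an $\mathbf f_k$ in (15) has zero $\nu_x$-mean. The remaining term is built from the independent surrogate of $\mathbf U^{\rm T}\mathbf s$.
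- **Queries to $\mathbf V^{\rm T}$.** By Lemma 1, $\mathbf f_k$ is orthogonal to $\bar{\mathbf x}_k-\mathbf x$. Each earlier LE error is a multiple of this vector plus an independent centered Gaussian vector.

*Transfer to the actual recursion.* All operations are Lipschitz except for forming $\boldsymbol\Theta$. Since $Y$ has a density, the actual and ideal masks differ in $o_P(M)$ entries. By the fourth-moment bounds, this changes each ideal vector by $o_P(\sqrt N)$. By induction, the actual and ideal errors differ by $o_P(\sqrt N)$. ∎

## 6 Derivation of the State Evolution

### 6.1 Stage 1

With $\lambda=\sin^2\vartheta$, we have $K_j=j^{-2}\sum_{i,i'=1}^j\cos(2(i-i')\vartheta)$. This and the definition give
$$0\le K_j\le\min\{1,1/(j^2\lambda)\},\qquad1-K_j\le2j^2\lambda.$$
Integrating, for $j\le\kappa^\theta$,
$$1-\bar K\le\frac{\ln j+1}L\le\theta+o(1),\qquad\tilde K\le\frac{1+2\ln j}{j^2(1-\kappa^{-2})},\qquad\int\lambda(K-\tilde K)^2d\nu_z\le\frac1{j^2L}.$$

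Let $v_k$ be the mean square of $\mathbf s_k$. By (13) and Proposition 1, $\check{\mathbf s}_k$ has variance
$$\check v_k\le\frac{1/(j_k^2L)+\bar K(1-\bar K)\,v_k}{(\bar K-\tilde K)^2}.$$

A clipped sample passes the mask only if its noise exceeds $(\mathfrak c-\mathfrak c')\sqrt{\lambda_1}$ in magnitude. The noise is independent of $Z$, so Chebyshev's inequality gives ${\rm E}\Omega^2=O(\sigma^2)$. Since $\mathrm{SNR}\to\infty$, we have $\varpi\to0$ and $d'\to d_0$. By (14),
$$v_{k+1}\le\frac{(1/d'-1)\check v_k+O(\sigma^2)}{(1+\varpi)^2}.$$

Because $d_0>\theta$, we can choose $q_0$ with
$$\frac{(1-d_0)\theta}{d_0(1-\theta)}<q_0<1.$$
Choose $j_0$ large enough to make $\tilde K$ sufficiently small for all $j\ge j_0$, and choose $1<\varrho<q_0^{-1/2}$. By (2), $\sigma^2\le1/(j_k^2L)$. Thus, for large $\kappa$,
$$v_{k+1}\le q_0v_k+\frac{C}{j_k^2L},\qquad v_0=O(1/L).$$
It follows that $v_k=O(\varrho^{-2k}/L)$. At the last step this is $v=O(\kappa^{-2\theta}L^{-1/2})$. The cost is at most $\sum_k2j_k=O(\kappa^\theta L^{-1/4})$.

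### 6.2 Stage 2

We have $a_\ell,a_n\to\alpha$ and $n^2/\kappa^2=o(1/L)$. By (6), for $j,j'\in\{\ell,n\}$,
$$\int R_jR_{j'}\,d\nu_x=\frac1{a_{\max\{j,j'\}}}-1+o(1/L). \tag{16}$$

Also $|q_j|\le C\min\{n^2,1/\lambda\}$. The contribution of $\mathbf s$ to the variance of (15) is therefore
$$v\int\lambda q_j^2\,d\nu_x=O(vn^2/L)=o(1/L).$$
With Lemma 1, this proves (3).

By (16), up to $o(1/L)$, the polynomial $R_\ell-R_n$ is orthogonal to $R_n$ and has squared norm $1/a_\ell-1/a_n$.

The error of the minimum-variance combination $\bar{\mathbf x}_k$ is uncorrelated with $\bar{\mathbf x}_{k_*}-\bar{\mathbf x}_k$. So $\bar{\mathbf x}_{k_*}$ is $\bar{\mathbf x}_k$ plus independent Gaussian noise, and Lemma 1 applies to $\mathbf f_k-\mathbf f_{k_*}$. Substituting in (15) proves (4), and hence Proposition 2. ∎

## 7 Proofs of Optimality and of the Memory Gain

Since $\gamma=JF/(1-J)$, for $0\le a<1$ we have
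$$\frac{aF(\gamma)}{1-a}=\gamma+\frac{F(\gamma)\,(a-J(\gamma))}{(1-a)(1-J(\gamma))}. \tag{17}$$

### 7.1 Proof of Theorem 3

The lower bound is Corollary 1. For the upper bound, the choice of degrees gives
$$a_n\ge\alpha+\frac{\delta\ln(1+\varepsilon)}L,\qquad a_n-a_\ell=O\Big(\frac{\ln L}L\Big).$$

Suppose a step has variance $(1/a-1)/F(\gamma_k)+o(1/L)$, where $a\in\{a_\ell,a_n\}$ and $a\ge J(\gamma_k)$. This variance is bounded away from zero. By (17) and $F\ge1$,
$$\gamma_{k+1}\ge\gamma_k+a-J(\gamma_k)-o(1/L).$$

Outside the windows, $\alpha-J\ge cL^{-1/2}$ by the choice of $p$. A short fresh step therefore gains at least $cL^{-1/2}/2$.

Inside a window, $\gamma_k-\gamma_{k_*}\le2L^{-1/(2p)}$ and $F$ is Lipschitz. The second term of (4) is thus
$$O\big(L^{-1-1/(2p)}\ln L\big)=o(1/L).$$
So the long fresh step and every memory step gain at least $\delta\ln(1+\varepsilon)/(2L)$.

Stage 2 therefore ends after $O(L)$ steps. Since $\gamma_k$ increases, each window is entered at most once. The total cost is at most
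$$O(\kappa^\theta L^{-1/4})+2rn+O(L\ell)=(1+\varepsilon+o(1))\,rT_0.$$

By Proposition 1, the final normalized squared error converges in probability to $m(\gamma_k)\le D$. The projection onto a ball is inactive with high probability and makes the error uniformly integrable. So its expectation has the same limit. Let $\varepsilon\to0$, and apply Lemma 2 for the last assertion. ∎

### 7.2 Proof of Theorem 4

The argument of SI section 5 gives $\gamma_{k+1}=F(\gamma_k)/S_k$, where $S_k=\int(R^{(k)})^2d\nu_x$.

The polynomial $(S_k+R^{(k)})/(S_k+1)$ equals one at zero and has squared norm $S_k/(1+S_k)$. So $S_k/(1+S_k)\ge\chi_{n_k}$. With $b_k=1-\chi_{n_k}$, this reads
$$\gamma_{k+1}\le\frac{b_kF(\gamma_k)}{1-b_k}.$$

We may assume that every $n_k\le\kappa^\theta\sqrt L$, since otherwise there is nothing to prove. Lemma 3 then gives
$$b_k\le\alpha+\frac\delta L\Big(2+\ln\frac{n_k}{\kappa^\theta}\Big)\le\alpha+o(1).$$

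Because $J(\gamma_D)<\alpha$, a maximizer $\gamma^\circ$ is interior, and $J'(\gamma^\circ)=0$. Hence $J\ge\alpha-\delta/L$ on $I=[\gamma^\circ-c_1L^{-1/2},\gamma^\circ]$ for some $c_1>0$.

Let $\hat\gamma_k$ be the maximum of $\gamma_0,\dots,\gamma_k$ and the left endpoint of $I$. While $\hat\gamma_k\in I$, the monotonicity of $F$ and (17) give
$$\hat\gamma_{k+1}-\hat\gamma_k\le\frac CL\max\Big\{0,\ 3+\ln\frac{n_k}{\kappa^\theta}\Big\}\le\frac{Ce^2\,n_k}{L\kappa^\theta}.$$
To reach $\gamma_D$, these increments must add up to at least $c_1L^{-1/2}$. Therefore $\sum_kn_k\ge c\,\kappa^\theta\sqrt L$. ∎
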